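# Detecting Large Changes in Ising Models is Hard: A Short Proof of the Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two datasets are drawn from Ising models on $p$ variables with degree at most $d$, and one must decide whether the two graphs coincide or differ in at least $\Delta$ edges. Gangrade, Nazer, and Saligrama gave sample complexity lower bounds for this task, the main one exponential in $d$. We give a short, self-contained proof of these bounds, with constants at least as good as theirs. The exponential bound follows from a standard second-moment computation and two applications of Jensen's inequality. The proof also removes the low-temperature hypothesis and the restriction $\Delta\le p^{1/3}/2$.**

***Keywords*—Ising Models, Two-Sample Testing, Change Detection, Minimax Lower Bounds**

## I. Introduction

An Ising model encodes the dependencies among $p$ binary variables in a graph. Recovering a graph of maximum degree $d$ from data can take a number of samples exponential in $d$ [4]. One might hope that it is much cheaper to notice that the graph has changed, particularly if many edges are involved. Gangrade, Nazer, and Saligrama [1] showed that the exponential cost persists. This paper gives a simple proof of their result.

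The argument sketched in [1] starts from disjoint cliques, deletes edges from a few of them, and bounds a $\chi^2$-divergence. The calculations are omitted there, but two related papers by the same authors contain complete arguments. The first [2] treats a single changed edge when the largest edge weight $\beta$ satisfies $\beta(d-3)\ge\log d$. The second [3], which is the closest to the present work, treats large changes, with unspecified constants and often a better dependence on their size. It identifies the control of $\chi^2$-divergences between clique-based models as its main challenge, and achieves this under low-temperature conditions such as $\beta d\ge\log d$ [3, App. D.2].

We avoid these divergence calculations in two steps.

1. The change *adds* edges. The likelihood ratio is then bounded pointwise in terms of one number, the probability that the two ends of a new edge disagree under the null.
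2. That probability is bounded at all temperatures by estimating a high moment crudely and taking a root (Lemma 2).

The first step has precedents. Bounding the Kullback–Leibler divergence by such disagreement probabilities goes back to [4], [5], and Scarlett and Cevher applied it to changes of many edges [6, Lemma 2]. Neykov and Liu obtain testing bounds by adding an edge within one side of a biclique [7, Thm. 2.6]. Our basic graph, a clique with a hole, is taken from [1]. Lemma 1 is the usual second-moment form of Le Cam's method, and is a variant of [2, Lemma 3] and [3, Lemma 6].

The main contribution is the second step. Earlier estimates of the disagreement probability have about half the required exponent [4], lose a factor exponential in $d$ [5], or assume a lower bound on $\beta$ [7]. No cited result is used in our proofs.

*Notation:* Logarithms are natural. We write $X^{(t)}$ for the $t$th sample of a dataset, $X_B$ for the restriction of $X$ to a set of nodes $B$, and $\mathbb E_P$ for expectation under $P$.

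## II. Problem Statement and Definitions

### A. Ising Models

The Ising model with edge weights $(\theta_{uv})$ is the distribution
$$P(x)\propto\exp\Big(\sum_{u<v}\theta_{uv}x_ux_v\Big),\qquad x\in\{\pm1\}^p .$$
Its graph $G(P)$ consists of the pairs with $\theta_{uv}\neq0$. Throughout, $p,d,\Delta$ are positive integers and $0<\alpha\le\beta$. The class $\mathcal I_{p,d}(\alpha,\beta)$ contains the models on $p$ nodes with all degrees at most $d$ and with $\alpha\le|\theta_{uv}|\le\beta$ on every edge. Two models are *$\Delta$-separated* if at least $\Delta$ edges belong to exactly one of their graphs.

### B. Change Detection

A detector $\phi$ receives $n_1$ samples from $P$ and $n_2$ samples from $Q$, all independent, and outputs $0$ or $1$. As in [1], the minimax $\Delta$-change detection risk adds the worst-case errors of the two kinds:
$$R_{\rm cd}=\inf_\phi\Big[\sup_{G(P)=G(Q)}\mathbb P(\phi=1)+\sup_{P,Q\ \Delta\text{-separated}}\mathbb P(\phi=0)\Big],$$
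where $P,Q$ range over $\mathcal I_{p,d}(\alpha,\beta)$. We write $n=\min(n_1,n_2)$.

## III. Main Results

We state the two bounds, numbered as in [1], and prove them in full. Remarks and a comparison with structure learning follow.

**Theorem 1.** *The risk $R_{\rm cd}$ exceeds $1/2$ whenever*
$$n<\frac{1}{\log(1+\tanh^2\alpha)}\log\frac{p}{4\Delta^2}.$$

**Theorem 2.** *Let $d\ge4$. The risk $R_{\rm cd}$ exceeds $1/2$ whenever*
$$n<\frac{\beta}{\alpha}\cdot\frac{e^{2\beta(d-1-\sqrt{8d})}}{3\Delta}\,\log\left(1+\left\lfloor\frac{p}{\max(\Delta,d+1)}\right\rfloor\right).$$

*Comment:* These statements contain those of [1]. Theorem 1 there has $\Delta^3$ in place of $\Delta^2$. Theorem 2 there lacks the factor $\beta/\alpha\ge1$ and has $3\max(\Delta,d+1)$ in place of $3\Delta$. It also assumes $d\ge11$ and $\beta(d-1-\sqrt{8d})\ge\log(d-1-\sqrt{8d})$. Both theorems in [1] assume $\Delta\le p^{1/3}/2$.

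Both proofs hide the change among many independent blocks of nodes.

**Lemma 1.** *Let $P_0,Q_0\in\mathcal I_{k,d}(\alpha,\beta)$, and put $\kappa=\mathbb E_{P_0}[(Q_0/P_0)^2]=\mathbb E_{Q_0}[Q_0/P_0]$. Then $R_{\rm cd}>1/2$ in each of the following cases:*

*(a) $P_0,Q_0$ are $\Delta$-separated and $\kappa^n<1+\lfloor p/k\rfloor$;*

*(b) $P_0,Q_0$ are $1$-separated and $\kappa^n<p/(2k\Delta^2)$.*

*Proof.* Let $r=1$ in case (a) and $r=\Delta$ in case (b), and put $m=\lfloor p/(rk)\rfloor$. Since $\kappa\ge1$, either hypothesis forces $m\ge1$. Arrange disjoint blocks $B_{ij}$ of $k$ nodes in $r$ rows of $m$ blocks. Let $P$ carry a copy of $P_0$ on every block, with any remaining nodes isolated. Form $Q$ by choosing one block in each row, uniformly and independently, and replacing $P_0$ by $Q_0$ there. Every such $Q$ is $\Delta$-separated from $P$.

Draw the larger dataset from $P$. Draw the smaller one from $P$ under the null, and from the random model $Q$ under the alternative. The likelihood ratio is
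$$L=\prod_{i=1}^r\frac1m\sum_{j=1}^mL_{ij},\qquad L_{ij}=\prod_{t=1}^n\frac{Q_0}{P_0}\big(X^{(t)}_{B_{ij}}\big).$$
Under the null, the $L_{ij}$ are independent, with mean $1$ and variance $\kappa^n-1$. Hence
$$\mathbb E L^2=\Big(1+\frac{\kappa^n-1}{m}\Big)^r<2 .$$
The inequality is immediate in case (a). In case (b), $\kappa^n-1<\frac{m+1}{2\Delta}-1<\frac m{2\Delta}$, so $\mathbb EL^2<\sqrt e$.

Worst-case errors dominate average errors, so the risk of any detector $\phi$ is at least
$$\mathbb E[\phi+(1-\phi)L]\ge\mathbb E\min(1,L)=1-\tfrac12\mathbb E|L-1|\ge1-\tfrac12\sqrt{\mathbb EL^2-1}.$$
The right side does not depend on $\phi$ and exceeds $1/2$. ∎

*Proof of Theorem 1.* On $k=2$ nodes, let $P_0$ have no edge and let $Q_0$ have an edge of weight $\alpha$. Then $Q_0(x)/P_0(x)=1+x_1x_2\tanh\alpha$, so $\kappa=1+\tanh^2\alpha$. Apply Lemma 1(b). ∎

For integers $\ell\ge0$ and $a\ge2$, let $H_{\ell,a}$ be the complete graph on $\ell+a$ nodes with all edges inside a fixed set of $a$ nodes removed. Call these $a$ nodes the *hole*, and the other $\ell$ nodes the *core*.

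**Lemma 2.** *Give every edge of $H_{\ell,a}$ the weight $\beta>0$. For distinct nodes $u,v$ of the hole,*
$$\varepsilon:=\mathbb P(X_u\ne X_v)\le2\cdot16^{\ell/(\ell+2a)}\,e^{-2\beta\ell}.$$

*Proof.* For a configuration $y$ of the core, let $s\le\ell/2$ be the number of spins with the minority sign, and put
$$w=\frac{\cosh(\beta\ell)}{\cosh(\beta(\ell-2s))}\le e^{2\beta s}.$$
Given $y$, the spins of the hole are independent, each in the same field $\pm\beta(\ell-2s)$. Thus
$$\mathbb P(X_u\neq X_v\mid y)=\frac1{2\cosh^2(\beta(\ell-2s))}\le2e^{-2\beta\ell}w^2. \tag{1}$$

The core has $s(\ell-s)$ disagreeing edges, and summing out a spin of the hole contributes a factor $2\cosh(\beta(\ell-2s))$. Comparing $y$ with the all-plus configuration $\mathbf 1$ of the core, and using $\ell-s\ge\ell/2$, gives
$$\mathbb P(y)\le\frac{\mathbb P(y)}{\mathbb P(\mathbf 1)}=e^{-2\beta s(\ell-s)}w^{-a}\le w^{-(\ell/2+a)}.$$
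There are $2^\ell$ configurations $y$, so $\mathbb E\,w^{\ell/2+a}\le2^\ell$. Since $\ell/2+a\ge2$, Jensen's inequality yields
$$\mathbb E\,w^2\le(2^\ell)^{2/(\ell/2+a)}=16^{\ell/(\ell+2a)}.$$
Now average (1) over $y$. ∎

*Proof of Theorem 2.* Write $k=\max(\Delta,d+1)$ and $D=d-1-\sqrt{8d}$. Take $a=\lceil2\sqrt d\,\rceil+1$ and $\ell=d+1-a$. Since $d\ge4$, we have $\ell\ge0$ and $\binom a2\ge2d+\sqrt d\ge2(d+1)$.

*The ensemble.* Let $P_0$ be the model on $k$ nodes consisting of $\lfloor k/(d+1)\rfloor$ disjoint copies of $H_{\ell,a}$ with weight $\beta$, any remaining nodes being isolated. There are at least $k/(2(d+1))$ copies, so their holes lack at least $k\ge\Delta$ edges in total. Add $\Delta$ of these edges, with weight $\alpha$, to obtain $Q_0$. No component has more than $d+1$ nodes, so both models lie in $\mathcal I_{k,d}(\alpha,\beta)$.

*The likelihood ratio.* Let $Y(x)\ge0$ count the new edges whose ends disagree in $x$, so that $\mathbb E_{P_0}Y=\Delta\varepsilon$. By Jensen's inequality, for every $x$,
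$$\frac{Q_0(x)}{P_0(x)}=\frac{e^{-2\alpha Y(x)}}{\mathbb E_{P_0}e^{-2\alpha Y}}\le e^{2\alpha\Delta\varepsilon}. \tag{2}$$
Averaging under $Q_0$ gives $\log\kappa\le2\alpha\Delta\varepsilon$.

*The constants.* We have $16^{\ell/(\ell+2a)}\le3\sqrt d$. This is clear if $d\ge36$. Otherwise $\ell\le d-2\sqrt d\le4\sqrt d\le2a$, and the left side is at most $4$. Also, $\ell\ge d-1-2\sqrt d\ge D+0.8\sqrt d$. Lemma 2 and the inequality $ze^{-z}\le1/e$ now give
$$2\beta\varepsilon\le12\beta\sqrt d\;e^{-1.6\beta\sqrt d}\,e^{-2\beta D}\le\frac{7.5}{e}\,e^{-2\beta D}<3e^{-2\beta D}.$$
Therefore $\log\kappa\le3\Delta(\alpha/\beta)e^{-2\beta D}$. The hypothesis on $n$ implies $\kappa^n<1+\lfloor p/k\rfloor$, and Lemma 1(a) applies. ∎

### A. Remarks

1) The direction of the change matters in (2). If the same edges were deleted, the likelihood ratio would be proportional to $e^{2\alpha Y}$, and one would have to control an exponential moment of $Y$. When they are added, the mean of $Y$ suffices. Any dependence between the changed edges is then irrelevant.

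2) Lemma 2 needs no temperature condition because it never asserts that the clique is nearly constant. It bounds each of $2^\ell$ terms by $1$, and the root taken afterwards reduces $2^\ell$ to at most $16$.

3) The same lemmas give a bound without the factor $1/\Delta$. Let $P_0$ be the model on $H_{d-1,2}$ with weight $\beta$, and let $Q_0$ add the missing edge $uv$ with weight $\alpha$. Put $\tau=\tanh\alpha$ and $\rho=\mathbb E_{P_0}[X_uX_v]=1-2\varepsilon$, which is nonnegative by the equality in (1). Then $Q_0(x)/P_0(x)=(1+\tau x_ux_v)/(1+\tau\rho)$, so
$$\kappa-1=\frac{\tau^2(1-\rho^2)}{(1+\tau\rho)^2}\le4\tau^2\varepsilon\le128\,\tau^2e^{-2\beta(d-1)}.$$
By Lemma 1(b), for every $d\ge1$ the risk exceeds $1/2$ whenever
$$n<\frac{e^{2\beta(d-1)}}{128\tanh^2\alpha}\,\log\frac{p}{2(d+1)\Delta^2}. \tag{3}$$
Whether the factor $1/\Delta$ can be removed was asked in [1]. Bounds without it were already obtained in [3, Thm. 3], with polynomial factors of $d$ in the denominator.

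### B. Comparison with Structure Learning Bounds

Suppose that $\beta=O(1)$. When the possible edge weights are known, Santhanam and Wainwright [4, Thm. 3(a)] recover the graph, with any fixed error probability, from $O(d\,e^{2\beta d}\alpha^{-2}\log p)$ samples. If $d\Delta^2\le p^{1-c}$ for a fixed $c>0$, then (3) shows that change detection requires $\Omega(e^{2\beta d}\alpha^{-2}\log p)$ samples. In this regime the two bounds are within a factor $O(d)$ of each other, however small or large $\beta d$ is.

## IV. Discussion

The exponential lower bound of [1] reduces to an estimate for two spins, and that estimate holds at every temperature. The present argument does not recover the results of [3] for changes of many more than $p$ edges. Like the earlier arguments, it also confines the change to disjoint blocks. It therefore does not address the conjecture of [3] that the quantity inside the logarithm should scale as $p^2/\Delta^2$.
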